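# Shallow Local Denoisers from a Finite Markov Length along the Diffusion Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models generate data by undoing a noise process, and a basic question is when this can be done by spatially local operations. Hu, Liu, Zhang and Gao showed that a finite Markov length $\xi$ allows $N$ noise steps on $K$ pixels to be undone, to error $\varepsilon$, by denoisers of radius about $2\xi\ln(NK/\varepsilon)$. Their radius diverges in continuous time, their circuit depth is proportional to $N$, and their proof assumes a finite Markov length for auxiliary distributions off the diffusion path. We prove local reversibility in continuous time from the Markov length on the path alone. For regular local Fokker–Planck noise, which may couple neighboring pixels, any fixed interval of positive times is reversed with radius $O(\xi\ln(K/\varepsilon))$, with $O(\ln(K/\varepsilon))$ updates per pixel, and in polylogarithmic depth. Ordinary score-based denoisers also need no dependence on $N$, and for smooth drift the coefficient of $\ln K$ in their radius falls from $2\xi$ to any number above $\xi$. Finally, we reverse every time-independent local master equation or Lindbladian with finite Markov length along its path by a quasi-local generator of polylogarithmic norm. For these dynamics, this removes the extra assumption in the mixed-state theorem of Sang and Hsieh.

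## I. Introduction

Diffusion models learn to reverse a process that gradually turns data into noise [1, 2]. The noise acts locally, but its exact reversal generally depends on the whole sample. For images and other lattice data, one would like to know how large a neighborhood a denoiser must read, and how often it must be applied.

Hu, Liu, Zhang and Gao [3] related this question to conditional mutual information (CMI), adapting an argument of Sang and Hsieh for quantum mixed states [4]. Suppose the CMI across a buffer of width $r$ is at most $\gamma e^{-r/\xi}$. Their main theorem reverses $N$ layers of local noise on $K$ pixels in $d$ dimensions, to total variation error $\varepsilon$, with

$$
r\ge 2\xi\ln\big(\gamma^{1/2}NK/\varepsilon\big),\qquad \text{depth } O(Nr^d). \tag{1}
$$

Three issues remain.

First, the radius diverges as the time step tends to zero. Ref. [3] expects the factor $N$ to be inessential and leaves its removal open, both classically and for quantum systems.

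Second, the proof splits each layer into sublayers, and needs the CMI bound when only some gates of a layer have acted. These distributions are not on the diffusion path. Ref. [4] lists this as a separate assumption, motivated by continuity. However, arbitrarily weak local channels are now known to be able to make a quantum Markov length infinite [5, 6].

Third, when the noise terms do not commute, the usual product-formula estimates require $N$ polynomial in $K/\varepsilon$. The reverse circuit is then deep, while the definitions of a phase in Refs. [3, 4] ask for polylogarithmic resources.

Other work addresses pixel-wise Gaussian noise. Gottwald et al. [7] control localized scores for strongly log-concave Markov random fields. Zhang et al. [8] introduced the locality gap between the local and global scores. Liu et al. [9] bounded its mean square by a multiple of $\sqrt{\mathrm{CMI}}$, which is the closest result to ours. Combined with Girsanov's theorem, their bound removes $N$ for this particular noise, at radius about $2\xi\ln(K/\varepsilon^2)$. It does not give a shallow circuit, and it does not cover interacting, discrete or quantum noise.

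In this paper we address all three issues. Our main construction resamples a block of pixels from a tilted conditional distribution at random times. It has no time-discretization error, and a logarithmic update rate suffices. We also improve the square-root bound of Ref. [9] to an almost linear one that holds for interacting noise, and we prove a converse for pixel-wise noise. We then extend the construction to discrete data and mixed states.

Several ingredients have precedents. Erasing and recovering a region is the method of Brandão and Kastoryano [10]; see Refs. [11, 12] for local connections along paths of Gibbs states. Jump processes and Lindbladians that follow a prescribed path appear in Refs. [13, 14]. Our regularity estimate uses Wang's shift coupling [15]. Bounding score differences by Hellinger distance through higher derivatives goes back to Jiang and Zhang [16], for Gaussian mixtures. The passage from score error to sampling error is standard [17].

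## II. Diffusion Models with Local Noise

Let $\Lambda=\{1,\dots,L\}^d$ carry the $\ell^\infty$ distance, and let $K=L^d$. Fix an integer $k\ge0$, and let $A_l$ be the set of sites within distance $k$ of $l$. The data $X_0\in\mathbb R^K$ evolve by

$$
dX_t=\mu(X_t,t)\,dt+\sigma(t)\,dW_t,\qquad 0\le t\le T. \tag{2}
$$

Write $v_l(t)$ for the $l$-th column of $\sigma(t)$, and $\partial_v=v\cdot\nabla$. The law $P_t$ of $X_t$ obeys

$$
\partial_tP=\sum_l\mathcal L_lP,\qquad \mathcal L_lP=-\partial_l(\mu_lP)+\tfrac12\partial_{v_l}^2P. \tag{3}
$$

For an integer $J\ge3$, we call the noise *regular of order $J$* if the following hold with some constant $\kappa$.

- **(R1)** The function $\mu_l$ depends only on $x_{A_l}$ and $t$, and $v_l$ is supported in $A_l$.
- **(R2)** The matrix $\sigma$ is continuous, with $\|\sigma\|,\|\sigma^{-1}\|\le\kappa$. Each $\mu_l$ is continuous, and its spatial derivatives of orders $1,\dots,J$ are continuous and bounded by $\kappa$.
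- **(R3)** $(\mathbb E|\mu_l(X_t,t)|^p)^{1/p}\le\kappa\sqrt p$ for all $l$, $t$ and $p\ge1$.

For bounded drift, (R3) places no condition on the data. The Ornstein–Uhlenbeck process, $\mu=-x$ and $\sigma=1$, is regular of every order with $k=0$ when pixel values are bounded.

Since $P_0$ may be singular, we stop the reverse process at a time $t_0>0$. Set

$$
\tau_t=\min(t,1),\qquad \Theta=1+\int_{t_0}^T\frac{dt}{\tau_t},\qquad \theta=\frac12-\frac1J .
$$

Thus $\Theta\le1+T+\ln(1/t_0)$ when $t_0\le1$. The letter $c$ denotes a constant that may change from line to line and depends only on $d,k,\kappa,J$. Entropies are in nats, $\mathrm{TV}$ is half the $L^1$ distance, and $0<\varepsilon\le1/2$.

## III. Theoretical Results

### A. Markov length along the path

For an integer $r\ge1$, let $B_l$ consist of the sites whose distance from $l$ lies in $(k,k+r]$. We call $A_l\cup B_l$ the *window* of $l$, and denote its complement by $C_l$. Our hypothesis is that, for some $\gamma\ge1$ and $\xi>0$,

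$$
I_l(t,r):=I(X_{A_l}:X_{C_l}\mid X_{B_l})_{P_t}\le\gamma e^{-r/\xi}\qquad\text{for all } l,\ r \text{ and } t\in[t_0,T]. \tag{4}
$$

It involves no distribution other than the $P_t$ themselves.

**Theorem 1 (Informal).** *Under Eq. (4), a circuit of local denoisers retraces the path from $P_T$ to $P_{t_0}$, with error at most $\varepsilon$ at every time. Its radius is $r=O(\xi\ln(K\Theta/\varepsilon))$ and its depth is $O(r^d\,\Theta\ln(K\Theta/\varepsilon))$. If accuracy is required only on regions of a given size, that size replaces $K$.*

We first reverse one term of the generator in Sec. III B, and then combine the terms in Sec. III C. The proofs are in the Supplementary Materials (SM).

### B. Reversing a single local term

Fix $l$ and $t$, and drop them from the notation where possible. To see the idea, suppose the CMI vanishes, so that $P=P_{AB}P_{C|B}$. For a rate $\Gamma>0$, consider

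$$
\nu=P-\Gamma^{-1}\mathcal L_lP. \tag{5}
$$

This function has the same marginal as $P$ outside $A$. It also factorizes as $\nu_{AB}P_{C|B}$, because $\mathcal L_l$ is linear and acts only on $x_A$. If $\nu\ge0$, resampling $x_A$ from $\nu(x_A|x_B)$ therefore sends $P$ to $\nu$.

Performing this update at rate $\Gamma$ moves $P$ with velocity $\Gamma(\nu-P)=-\mathcal L_lP$. This is the reverse velocity, exactly, at finite $\Gamma$. The rate only has to be large enough to make $\nu$ nearly nonnegative.

In general, let $\mathcal K_{l,t}$ be the channel that keeps $x_B,x_C$ and resamples $x_A$ from

$$
\pi(x_A|x_B)\ \propto\ \big[P_{AB}-\Gamma^{-1}\mathcal L_lP_{AB}\big]_+(x_A,x_B). \tag{6}
$$

Where this cannot be normalized, use any fixed density. Like the local Bayes channel of Ref. [3], this denoiser is determined by the noise and the marginal on the window.

**Lemma 2.** *Let the noise be regular of order $J$. There is a constant $c_1=c_1(d,k,\kappa,J)\ge1$ with the following property. For an integer $m\ge1$, take $\Gamma=\Gamma_t=c_1m/\tau_t$. Then the residual*

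$$
R_{l,t}=\Gamma_t(\mathcal K_{l,t}P_t-P_t)+\mathcal L_lP_t
$$

*satisfies $\int R_{l,t}\,dx_{A_l}=0$ and*

$$
\|R_{l,t}\|_1\le\frac{cm}{\tau_t}\big(I_l(t,r)^\theta+e^{-m}\big). \tag{7}
$$

### C. Reversing the whole path

Give each site an independent Poisson clock of intensity $\Gamma_t$ on $[t_0,T]$. Start from a sample of $P_T$ and go through the rings in decreasing order of time. When clock $l$ rings at time $t$, apply $\mathcal K_{l,t}$. Let $Q_t$ be the law, averaged over the clocks, after all rings in $(t,T]$. The clocks do not depend on the sample, so the circuit can be laid out in advance.

**Theorem 3 (Shallow local reversal).** *Let the noise be regular of order $J$, let $m,r\ge1$ be integers, and let $t\in[t_0,T]$.*

*(i) Without any assumption on the CMI,*

$$
\mathrm{TV}(Q_t,P_t)\le cm\sum_l\int_{t_0}^T\big(I_l(u,r)^\theta+e^{-m}\big)\frac{du}{\tau_u}. \tag{8}
$$

*(ii) Each clock rings at most $c_1m\Theta$ times on average. With probability at least $1-Ke^{-m}$, the updates fit into $c\,r^dm\Theta$ layers, each with pairwise disjoint windows.*

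*(iii) If Eq. (4) holds and $r=\lceil\xi(m/\theta+\ln\gamma)\rceil$, then the marginals on every region $S\subseteq\Lambda$ satisfy*

$$
\mathrm{TV}\big((Q_t)_S,(P_t)_S\big)\le c\,\Theta\,me^{-m}\,\min\big\{K,\ |S|\,(r^{d+1}m\Theta)^d\big\}. \tag{9}
$$

Fix $\xi$ and $\gamma$. For global error $\varepsilon$, it suffices to take $m=(1+o(1))\ln(K\Theta/\varepsilon)$. The radius is then

$$
r=\Big(\frac{2J}{J-2}+o(1)\Big)\,\xi\ln(K\Theta/\varepsilon).
$$

For error $\varepsilon$ on $S$, the choice $m=O(\ln(|S|\Theta/\varepsilon))$ suffices. In that case neither the radius nor the number of updates per pixel depends on $K$, and SM S3 C bounds the depth of the part of the circuit that affects $S$. This gives Theorem 1.

Starting from a law other than $P_T$ adds at most its total variation distance from $P_T$. For Ornstein–Uhlenbeck noise on bounded pixels, one may thus start from white noise once $T$ is of order $\ln(K/\varepsilon)$. If the pixels also take values in a fixed finite set, rounding each pixel at a time $t_0$ of order $1/\ln(K/\varepsilon)$ recovers $P_0$ with additional error $\varepsilon$, by a Gaussian tail bound.

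### D. Score-based denoisers in continuous time

The continuous-time limit of the denoiser in Ref. [3] replaces the score $s_l=\partial_{v_l}\ln P_t$ by the local score $\hat s_l=\partial_{v_l}\ln(P_t)_{A_lB_l}$. Write

$$
\Delta_l(t,r)=\mathbb E_{P_t}|s_l-\hat s_l|^2
$$

for the mean-square locality gap. To have a well-posed equation, let $\bar s_l$ be $\hat s_l$ clipped at $\pm c_2\sqrt{m/\tau_t}$, where the constant $c_2$ is fixed in SM S4 A. Consider

$$
dY_u=\Big[-\mu+\sum_lv_l\bar s_l\Big](Y_u,T-u)\,du+\sigma(T-u)\,dW_u,\qquad Y_0\sim P_T. \tag{10}
$$

All sites are denoised simultaneously. Let $Q'_t$ be the law of $Y_{T-t}$.

**Theorem 4 (Local scores).** *Let the noise be regular of order $J$, and let $m,r\ge1$ be integers. For $t\in[t_0,T]$,*

$$
\Delta_l(t,r)\le\frac{c}{\tau_t}\,I_l(t,r)^{1-1/J}, \tag{11}
$$

$$
D_{\rm KL}(P_t\|Q'_t)\le c\sum_l\int_{t_0}^T\big(I_l(u,r)^{1-1/J}+e^{-m}\big)\frac{du}{\tau_u}. \tag{12}
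$$

*In particular, under Eq. (4), $\mathrm{TV}(P_t,Q'_t)\le\varepsilon$ when $m=\lceil\ln(cK\Theta/\varepsilon^2)\rceil$ and $r\ge\xi\big(\frac{J}{J-1}m+\ln\gamma\big)$.*

This confirms, for regular noise, the expectation of Ref. [3] that the radius stays finite as the time step vanishes. For noise regular of every order, the coefficient of $\ln K$ can be any number above $\xi$, compared with $2\xi$ in Eq. (1).

The exponent in Eq. (11) cannot exceed $1$. Indeed, take Gaussian data and Ornstein–Uhlenbeck noise, with pixel variances at most $V$ at time $t$. The Gaussian logarithmic Sobolev inequality for $P_t(x_l|x_B)$ gives $\Delta_l\ge2I_l/V$.

For pixel-wise noise, accurate local scores also force the CMI to be small.

**Proposition 5 (Converse).** *Consider Ornstein–Uhlenbeck noise on bounded pixels, with $k=0$. For every partition $\Lambda=A\sqcup B\sqcup C$ with $\mathrm{dist}(A,C)>2r$, and $0<t\le T$,*

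$$
I(X_A:X_C|X_B)_{P_t}\le I(X_A:X_C|X_B)_{P_T}+\frac12\sum_l\int_t^T\Delta_l(u,r)\,du. \tag{13}
$$

The first term on the right is at most $D_{\rm KL}(P_T\|P_\infty)=O(Ke^{-2T})$ for $T\ge1$. Up to this term and a prefactor $K\Theta$, exponential decay of $\tau_t\Delta_l$ along the path is therefore equivalent to exponential decay of the CMI.

### E. Phases of data distributions

Ref. [3], following Refs. [4, 18], places two distributions in the same phase if a path between them can be traversed in both directions in unit time, by generators whose terms have polylogarithmic range and strength.

Use $(\Theta-1)^{-1}\int_{t_0}^t du/\tau_u$ as the time variable. This multiplies both generators by $(\Theta-1)\tau_t$. The resampling rate becomes $O(m\Theta)$, and each score term in Eq. (10) becomes $O(\sqrt m\,\Theta)$.

Suppose that $\xi$ and $T$ are at most polylogarithmic in $K$, and that $\gamma$, $1/t_0$ and $1/\varepsilon$ are at most polynomial. Then these strengths and the radius are all polylogarithmic. Hence Eq. (4) alone places $P_{t_0}$ and $P_T$ in the same phase.

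## IV. Guidance for Denoiser Design

For Ornstein–Uhlenbeck noise, Eq. (6) is the one-dimensional density

$$
\pi(x_l|x_B)\propto P_t(x_l|x_B)\Big[1-\Gamma_t^{-1}\big(1+x_l\hat s_l+\tfrac12\hat s_l^{\,2}+\tfrac12\partial_l\hat s_l\big)\Big]_+ .
$$

Since $\partial_l\ln P_t(x_l|x_B)=\hat s_l$, the exact local score determines this denoiser.

One may instead learn $\pi$ directly. Suppose the learned kernel is within total variation distance $\delta$ of $\pi$, on average over $x_B\sim P_t$. Then $\|R_{l,t}\|_1$ grows by at most $2\Gamma_t\delta$, and the bound in Eq. (8) grows by at most $c_1Km\Theta\delta$. Accuracy is thus needed only on samples from the forward process.

## V. Discrete Data and Mixed States

Now let each site carry a quantum system of dimension $q$. Let $\rho_t=e^{t\mathcal L}\rho_0$, where $\mathcal L=\sum_l\mathcal L_l$ is time independent and

$$
\mathcal L_l\rho=-\mathrm i[H_l,\rho]+\mathcal J_l\rho-\tfrac12\{G_l,\rho\},\qquad
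\mathcal J_l\rho=\sum_\alpha a_{l\alpha}\rho a_{l\alpha}^\dagger,\qquad
G_l=\sum_\alpha a_{l\alpha}^\dagger a_{l\alpha}. \tag{14}
$$

The operators $H_l=H_l^\dagger$ and $a_{l\alpha}$ act on $A_l$, and $\|H_l\|,\|G_l\|\le1$. We assume neither full rank, commutativity nor detailed balance. In this section and in SM S5, $c$ depends only on $d,k,q$.

Classical master equations, including masking and pair-flip noise, are a special case. There $\rho_0$ is diagonal, $H_l=0$, and each $a_{l\alpha}$ is a multiple of some $|y_A\rangle\langle x_A|$.

**Theorem 6 (Local reversal of Lindbladians).** *Suppose the quantum CMI of $\rho_t$ satisfies Eq. (4). Let $m\ge2$ be an integer, and let $r=\lceil\xi(5m/2+\ln\gamma)\rceil$. There are Lindbladians $\tilde{\mathcal L}_{l,t}$ on $A_l\cup B_l$, piecewise constant in $t$, with*

$$
\|\tilde{\mathcal L}_{l,t}\|_\diamond\le cm^3/\tau_t ,
$$

*such that the solution of $-\partial_t\tilde\rho_t=\sum_l\tilde{\mathcal L}_{l,t}\tilde\rho_t$ with $\tilde\rho_T=\rho_T$ obeys*

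$$
\|\tilde\rho_t-\rho_t\|_1\le cK\Theta\,m^3e^{-m/2}\qquad(t_0\le t\le T). \tag{15}
$$

*If the forward dynamics is classical, the reverse dynamics can be chosen classical.*

Here the reversal extends to $t=0$. Take $t_0=\varepsilon/(8K)$ and do nothing below $t_0$, which costs at most $4Kt_0=\varepsilon/2$ in trace norm. For fixed $T$ and $\gamma$, the whole path is then reversed with radius $O(\xi\ln(K/\varepsilon))$ and time-integrated norm $O(\ln^4(K/\varepsilon))$ per site. This gives phase equivalence in the sense of Ref. [4], without the assumption on partial layers (condition 2 there).

The main step is an approximate operator inequality $\mathcal J_l\rho_t\le\Gamma\rho_t$, with $\Gamma=O(m^3/\tau_t)$ and error $4^{-m}$, uniformly in $K$ and $\rho_0$ (Lemma S3). It plays the role of the near-positivity of Eq. (5).

## VI. Discussions

We have shown that a finite Markov length along a noise path suffices to retrace it with polylogarithmic resources. The underlying observation is that approximate Markovianity survives bounded linear operations on the inner region, including ones that are not channels. This lets us extrapolate one noise term backward without assuming anything off the path.

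The scope differs from that of Ref. [3], which allows arbitrary local channels in discrete time under its stronger hypothesis. For continuous data we need nondegenerate regular noise and a positive stopping time. For discrete and quantum systems we need a time-independent generator. We do not show that the off-path hypothesis follows from Eq. (4), only that it is not needed for the reversal.

Proposition 5 concerns accurate scores. Whether every local process that merely follows the marginals $P_t$ forces a finite Markov length remains open.

---

# Supplementary Materials

In S1–S4 the noise is regular of order $J$. When $t$ is fixed, we write $\tau=\tau_t$ and $P=P_t$.

## S1. Regularity of the Diffused Distribution

**Lemma S1.** *For $0<t\le T$, the law $P_t$ has a density. Let $v$ be supported in some $A_l$, with $|v|\le\kappa$, and let $1\le j\le J$. Then $\partial_v^jP_t=w_jP_t$ in the sense of distributions, where*

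$$
\|w_j\|_{L^p(P_t)}\le c\,(p/\tau)^{j/2}\qquad\text{for all } p\ge1. \tag{S1}
$$

By (R2) we have $\kappa\ge1$, so the lemma applies to both $v_l(t)$ and the coordinate vector $e_l$.

*Proof.* Put $\phi(u)=(u-t+\tau)_+/\tau$ on $[0,t]$. For $a\in\mathbb R$, the process $X_u+a\phi(u)v$ starts at $X_0$ and solves Eq. (2) with drift $\mu+\sigma g_a$, where

$$
g_a(x,u)=\sigma(u)^{-1}\big[a\phi'(u)v+\mu(x-a\phi(u)v,u)-\mu(x,u)\big].
$$

This vanishes when $a=0$ or $u<t-\tau$. At most $(4k+1)^d$ components of $\mu$ depend on $x_{A_l}$. Hence (R2) gives, in Euclidean norm,

$$
|\partial_a^ig_a|\le c/\tau\le c\,\tau^{-(i+1)/2}\qquad(1\le i\le J). \tag{S2}
$$

In particular, $g_a$ is bounded. Girsanov's theorem and uniqueness for Lipschitz equations give, for $\psi\in C_c^\infty$,

$$
\mathbb E\,\psi(X_t+av)=\mathbb E\big[\psi(X_t)e^{Z_a}\big],\qquad
Z_a=\int_0^tg_a(X_u,u)\cdot dW_u-\frac12\int_0^t|g_a(X_u,u)|^2du. \tag{S3}
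$$

By the Burkholder–Davis–Gundy inequality and bounded convergence, $a\mapsto Z_a$ is $C^J$ into every $L^p$ with $p<\infty$. All moments of $e^{Z_a}$ are bounded locally uniformly in $a$, so the same holds for $a\mapsto e^{Z_a}$.

Let $Z^{(i)}=\partial_a^iZ_a|_{a=0}$. By Eq. (S2), its martingale part has quadratic variation at most $c\tau^{-i}$, and hence $L^p$ norm at most $c\sqrt p\,\tau^{-i/2}$. Since $g_0=0$, Leibniz's rule bounds the other part by $c\tau\cdot\tau^{-(i+2)/2}$. Thus $\|Z^{(i)}\|_p\le c(p/\tau)^{i/2}$.

The variable $\Xi_j=\partial_a^je^{Z_a}|_{a=0}$ is a fixed linear combination of products $Z^{(i_1)}\cdots Z^{(i_n)}$ with $i_1+\dots+i_n=j$. Hölder's inequality gives $\|\Xi_j\|_p\le c(p/\tau)^{j/2}$. Differentiating Eq. (S3) yields

$$
\mathbb E\,\partial_v^j\psi(X_t)=\mathbb E[\psi(X_t)\,\Xi_j].
$$

So Eq. (S1) holds with $w_j=(-1)^j\,\mathbb E[\Xi_j|X_t]$.

Finally, all first partial derivatives of $P_t$ are finite measures, which implies that $P_t$ has a density. ∎

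## S2. From CMI to Local Derivatives

Fix $l,t,r$. Choose a version of the conditional density $P_{C|B}$, and for $f\in L^1$ define

$$
\mathcal Ef=\Big(\int f\,dx_C\Big)P_{C|B},\qquad P^*=\mathcal EP .
$$

Then $D_{\rm KL}(P\|P^*)=I$, where $I=I_l(t,r)$.

The map $\mathcal E$ is an $L^1$ contraction. It commutes with multiplication by functions of $x_A$ and with translations of $x_A$. It therefore commutes with integrable weak derivatives in $x_A$, and with $\mathcal L_l$. For $v$ as in Lemma S1, supported in $A$, this gives

$$
\partial_v^jP^*=\hat w_jP^*,\qquad \hat w_j=\mathbb E_P[w_j\,|\,X_A,X_B].
$$

Since $P$ and $P^*$ have the same $AB$ marginal, Jensen's inequality shows that $\hat w_j$ obeys Eq. (S1) under either law. For $v=v_l$ we have $w_1=s_l$ and $\hat w_1=\hat s_l$.

**Lemma S2.** *Eq. (11) holds, and*

$$
\|P-P^*\|_1+\tau\,\|\mathcal L_l(P-P^*)\|_1\le c\,I^\theta. \tag{S4}
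$$

*Proof.* Let $v$ be $v_l$ or $e_l$. On almost every line parallel to $v$, the function $P$ belongs to $W^{J,1}$. For $\delta>0$ and $1\le j\le J$, the chain rule expresses $\partial_v^j\sqrt{P+\delta}$ as a fixed linear combination of terms

$$
(P+\delta)^{1/2-n}P^n\,w_{j_1}\cdots w_{j_n},\qquad n\ge1,\quad j_1+\dots+j_n=j .
$$

Each is bounded in absolute value by $\sqrt P\,|w_{j_1}\cdots w_{j_n}|$. Let $\delta\to0$, and use Lemma S1, Hölder's inequality and dominated convergence. This gives

$$
\|\partial_v^j\sqrt P\|_2\le c\tau^{-j/2},\qquad \partial_v\sqrt P=\tfrac12w_1\sqrt P .
$$

The same argument applies to $P^*$, with $\hat w_j$ in place of $w_j$.

Set $h=\sqrt P-\sqrt{P^*}$ and $\eta=\|h\|_2$. The squared Hellinger distance is at most the relative entropy, so $\eta^2\le\min(I,2)$. Plancherel's theorem and Hölder's inequality give

$$
\|\partial_v^jh\|_2\le\|h\|_2^{1-j/J}\,\|\partial_v^Jh\|_2^{j/J}\le c\,\eta^{1-j/J}\tau^{-j/2}\qquad(0\le j\le J). \tag{S5}
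$$

For Eq. (11), use the identity

$$
(s_l-\hat s_l)\sqrt P=2\,\partial_{v_l}h-\hat s_lh .
$$

Eq. (S5) controls the first term. For the second, $h^2\le P+P^*$ gives

$$
\int\hat s_l^{\,2}h^2\le\Big(\int h^2\Big)^{1-1/J}\Big(\int\hat s_l^{\,2J}h^2\Big)^{1/J}\le\frac c\tau\,\eta^{2-2/J}.
$$

Hence $\Delta_l\le c\,\eta^{2-2/J}/\tau\le c\,I^{1-1/J}/\tau$.

For Eq. (S4), write $P-P^*=h\tilde h$ with $\tilde h=\sqrt P+\sqrt{P^*}$. We have $\|\partial_v^j\tilde h\|_2\le c\tau^{-j/2}$. By (R3) and Lemma S1, we also have $\|\mu_l\tilde h\|_2\le c$ and $\|\mu_l\partial_l\tilde h\|_2\le c\tau^{-1/2}$. Leibniz's rule, the Cauchy–Schwarz inequality and Eq. (S5) now give

$$
\|h\tilde h\|_1\le2\eta,\qquad
\|\partial_l(\mu_lh\tilde h)\|_1\le c\,\eta^{1-1/J}\tau^{-1/2},\qquad
\|\partial_{v_l}^2(h\tilde h)\|_1\le c\,\eta^{1-2/J}\tau^{-1}.
$$

Since $\eta\le\sqrt2$, $\tau\le1$ and $\eta^{1-2/J}\le I^\theta$, Eq. (S4) follows. ∎

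## S3. Recovery by Local Resampling

### A. Proof of Lemma 2

By Lemma S1, $\mathcal L_lP=wP$ with

$$
w=-\partial_l\mu_l-\mu_l\,w_1^{(e_l)}+\tfrac12w_2^{(v_l)},
$$

where the superscript indicates the direction. Conditions (R2) and (R3) and the Cauchy–Schwarz inequality give $\|w\|_{L^p(P)}\le c'p/\tau$ for all $p\ge1$, with a constant $c'\ge1$. Take $c_1=ec'$. The negative part of the function $\nu$ in Eq. (5) then has mass

$$
\int\nu_-=\mathbb E_P(w/\Gamma-1)_+\le\mathbb E_P|w/\Gamma|^m\le e^{-m}. \tag{S6}
$$

The function $\mathcal L_lP$ is a sum of integrable $x_A$-derivatives of integrable functions, so $\int\mathcal L_lP\,dx_A=0$. This gives $\int R_{l,t}\,dx_A=0$. It also gives

$$
\int(\nu_{AB})_+\,dx_A=P_B+\int(\nu_{AB})_-\,dx_A .
$$

Thus, for each $x_B$, the function $\pi P_B$ is obtained by scaling $(\nu_{AB})_+$ down, with a loss of mass $\int(\nu_{AB})_-\,dx_A$. Consequently,

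$$
\|\pi P_B-\nu_{AB}\|_1\le2\int(\nu_{AB})_-\le2e^{-m}.
$$

Now $\mathcal K_{l,t}P=\pi P_BP_{C|B}$ and $\mathcal E\nu=\nu_{AB}P_{C|B}$. Hence $\|\mathcal K_{l,t}P-\mathcal E\nu\|_1\le2e^{-m}$. Also,

$$
\nu-\mathcal E\nu=(P-P^*)-\Gamma^{-1}\mathcal L_l(P-P^*).
$$

Since $\Gamma^{-1}\le\tau$, Lemma S2 bounds the $L^1$ norm of this by $cI^\theta$. Eq. (7) follows from $R_{l,t}=\Gamma(\mathcal K_{l,t}P-\nu)$. ∎

### B. Accumulated error

We prove Theorem 3(i). By Itô's formula, Eq. (3) holds weakly. Its right-hand side is bounded in $L^1$ on $[t_0,T]$, by the bound on $w$ above, and is measurable in $t$. Hence it holds as an $L^1$-valued integral equation. We take jointly measurable versions of all densities, and so of $\pi$.

The reverse generator $\tilde{\mathcal L}_u=\Gamma_u\sum_l(\mathcal K_{l,u}-1)$ is bounded on $L^1$, uniformly for $u\in[t_0,T]$. Subtracting the equations for $Q_t$ and $P_t$ gives

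$$
Q_t-P_t=\int_t^T\Big[\tilde{\mathcal L}_u(Q_u-P_u)+\sum_lR_{l,u}\Big]du .
$$

Let $U_{t,u}$ be the channel produced by the rings in $(t,u]$, averaged over the clocks. Variation of constants yields

$$
Q_t-P_t=\sum_l\int_t^TU_{t,u}R_{l,u}\,du. \tag{S7}
$$

Channels contract the $L^1$ norm, so Lemma 2 gives Eq. (8).

With $r$ as in part (iii), $I_l(u,r)^\theta\le e^{-m}$. This proves the bound with the factor $K$ in Eq. (9).

### C. Depth and marginals

Each clock has mean number of rings $\bar\Gamma=\int_{t_0}^T\Gamma_t\,dt\le c_1m\Theta$. A window meets at most $b=(4(k+r)+1)^d\le cr^d$ windows, including itself.

Call a sequence of rings a *chain* if its times increase and consecutive windows intersect. The expected number of chains of length $n$ whose first ring belongs to a given clock is at most $b^{n-1}\bar\Gamma^n/n!$. Set $n_0=\lceil e^2bc_1m\Theta\rceil$, so that $n_0\ge m$. Then

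$$
(b\bar\Gamma)^n/n!\le(eb\bar\Gamma/n)^n\le e^{-n}\qquad(n\ge n_0). \tag{S8}
$$

Updates with disjoint windows commute, so the number of layers needed is at most the length of the longest chain. A union bound shows that this is below $n_0$ except with probability $Ke^{-m}$. This proves Theorem 3(ii).

Now fix $t<u$ and a site $j$. Consider the chains in $(t,u]$ whose first window contains $j$. Let $n_j$ be their maximal length, and let $D_j$ be the union of $\{j\}$ with all their windows. Every site of $D_j$ is within distance $2(k+r)n_j$ of $j$. At most $b$ windows contain $j$, so Eq. (S8) gives $\Pr(n_j\ge n)\le e^{-n}$ for $n\ge n_0$.

In particular, the updates that affect $S$ have depth below $n_0$, except with probability $|S|e^{-m}$. Moreover, $D=\bigcup_{j\in S}D_j$ satisfies

$$
\mathbb E|D|\le c|S|(rn_0)^d\le c|S|(r^{d+1}m\Theta)^d. \tag{S9}
$$

Let $\psi$ be a function of $x_S$ with $|\psi|\le1$. Given the clocks, the expectation of $\psi$ at time $t$ depends on the configuration at time $u$ only through $x_D$. If $A_l\cap D=\emptyset$, its integral against $R_{l,u}$ vanishes, because $\int R_{l,u}\,dx_{A_l}=0$. Therefore

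$$
\Big|\int\psi\;U_{t,u}R_{l,u}\Big|\le\|R_{l,u}\|_1\,\Pr(A_l\cap D\ne\emptyset).
$$

These probabilities sum over $l$ to at most $(2k+1)^d\,\mathbb E|D|$. Combining Eqs. (7), (S7) and (S9) proves the remaining bound in Eq. (9). ∎

## S4. Recovery by Local Scores

### A. Proof of Theorem 4

Eq. (11) was proved in Lemma S2. By S2, there is a constant $c''$ with $\|\hat s_l\|_{L^{2m}(P)}\le c''\sqrt{m/\tau}$. Take $c_2=ec''$, and write $\lambda=c_2\sqrt{m/\tau}$ for the clipping level. Then

$$
\mathbb E|\hat s_l-\bar s_l|^2\le\lambda^2\,\mathbb E|\hat s_l/\lambda|^{2m}\le\lambda^2e^{-2m}\le c\,e^{-m}/\tau .
$$

Since $s_l-\hat s_l$ is orthogonal to square-integrable functions of the window,

$$
\mathbb E_{P_t}|s_l-\bar s_l|^2\le\frac c{\tau_t}\big(I_l(t,r)^{1-1/J}+e^{-m}\big). \tag{S10}
$$

We use two standard results.

- *Superposition principle* [19]. Suppose a weakly continuous path of probability measures solves a Fokker–Planck equation whose coefficients are integrable in space and time along that path. Then it is the path of marginals of a solution of the corresponding martingale problem.
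- *Entropy form of Girsanov's theorem* [17, 20]. Let $\mathbb P$ and $\mathbb Q$ be weak solutions with the same initial law and invertible noise matrix $\sigma$, and with drifts $\beta$ and $\bar\beta$. If the second equation is well posed, then $D_{\rm KL}(\mathbb P\|\mathbb Q)\le\frac12\mathbb E_{\mathbb P}\int|\sigma^{-1}(\beta-\bar\beta)|^2du$.

By Eq. (3), the path $u\mapsto P_{T-u}$ solves the Fokker–Planck equation with noise matrix $\sigma(T-u)$ and drift $\beta=-\mu+\sum_lv_ls_l$. This drift is integrable on $[0,T-t_0]$, by (R3) and Lemma S1. So there is a weak solution $\mathbb P$ with these marginals.

Eq. (10) is weakly well posed, because its drift $\bar\beta$ is a bounded measurable perturbation of a Lipschitz drift. The $l$-th component of $\sigma^{-1}(\beta-\bar\beta)$ is $s_l-\bar s_l$. Hence Eq. (S10) and data processing give Eq. (12).

For the stated radius, $I_l^{1-1/J}\le e^{-m}$. Pinsker's inequality gives the last assertion. ∎

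### B. Proof of Proposition 5

For a region $S$, let $F_l(S)=\mathbb E|\partial_l\ln P_S|^2$ if $l\in S$, and let $F_l(S)=0$ otherwise. For $l\in S$ we have $\partial_l\ln P_S=\mathbb E[s_l|X_S]$. Thus $F_l(S)$ increases with $S$, and $F_l(\Lambda)-F_l(S)\le\Delta_l$ whenever $S$ contains the window of $l$.

Every marginal $X_S$ is itself an Ornstein–Uhlenbeck process. De Bruijn's identity for its differential entropy reads

$$
\frac d{dt}H(X_S)=-|S|+\frac12\sum_lF_l(S).
$$

The volume terms cancel in the CMI, which leaves

$$
-\frac d{dt}I(X_A:X_C|X_B)=\frac12\sum_l\big[F_l(\Lambda)-F_l(AB)-F_l(BC)+F_l(B)\big].
$$

Each window has diameter at most $2r$, so it misses $A$ or $C$. If it misses $C$, then $F_l(\Lambda)-F_l(AB)\le\Delta_l$ and $F_l(B)\le F_l(BC)$, so the bracket is at most $\Delta_l$. The other case is symmetric. Integrating from $t$ to $T$ proves Eq. (13). ∎

## S5. Local Reversal of Lindbladians

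Fix $l$ and $t>0$, and write $\tau=\tau_t$. The normalization in Eq. (14) gives $\|\mathcal J_l\|_\diamond\le1$ and $\|\mathcal L_l\|_\diamond\le4$. Each block $A_l$ meets at most $z=(4k+1)^d$ blocks, including itself.

### A. The state dominates its jump terms

**Lemma S3.** *Let $m\ge2$ be an integer and let $\Gamma=16zm^3/\tau$. For every initial state, the negative part of*

$$
\nu=\rho_t-\Gamma^{-1}\mathcal J_l\rho_t
$$

*has trace at most $4^{-m}$.*

*Proof.* Put $\delta=\tau/(16z)$. For $0\le s\le\delta$, define the positive operator

$$
F(s)=e^{s\mathcal L}\mathcal J_l\,\rho_{t-s}.
$$

We compare $F(0)=\mathcal J_l\rho_t$ with $\int_0^\delta F$, and then compare this integral with $\rho_t$.

*Polynomial approximation.* Since $\rho_{t-s}=e^{-s\mathcal L}\rho_t$,

$$
F(s)=\sum_{n\ge0}\frac{s^n}{n!}\,(\mathrm{ad}_{\mathcal L}^n\mathcal J_l)\,\rho_t .
$$

A nested commutator $[\mathcal L_{l_n},\dots[\mathcal L_{l_1},\mathcal J_l]\dots]$ vanishes unless each $A_{l_i}$ meets one of the $i$ preceding blocks, counting $A_l$. There are at most $z^nn!$ nonzero terms, each of diamond norm at most $8^n$. Since $8z\delta\le1/2$, the $n$-th term of the series has trace norm at most $2^{-n}$. So on $[0,\delta]$, the function $F$ is within $4^{1-m}$ of its Taylor polynomial of degree $2m-2$.

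*Quadrature.* The $m$-point Gauss–Radau rule on $[0,\delta]$ has nodes $s_0=0,s_1,\dots,s_{m-1}$ in that interval, and positive weights $p_j$ that sum to $\delta$. It is exact on polynomials of degree at most $2m-2$, and $p_0=\delta/m^2$ [21]. Hence

$$
E=\int_0^\delta F(s)\,ds-\sum_{j=0}^{m-1}p_jF(s_j)\qquad\text{satisfies}\qquad\|E\|_1\le8\delta\,4^{-m}. \tag{S11}
$$

*Counting jumps.* The map $\mathcal L-\mathcal J_l$ generates a completely positive, trace-nonincreasing semigroup. The Dyson expansion in $\mathcal J_l$ therefore gives

$$
e^{\delta(\mathcal L-\mathcal J_l+y\mathcal J_l)}\rho_{t-\delta}=\sum_{n\ge0}y^n\rho^{(n)},\qquad\rho^{(n)}\ge0,\quad\operatorname{tr}\rho^{(n)}\le\delta^n/n! .
$$

Evaluating and differentiating at $y=1$ yields

$$
\rho_t=\sum_n\rho^{(n)},\qquad\int_0^\delta F(s)\,ds=\sum_nn\rho^{(n)} .
$$

Since $m/\Gamma=p_0$, these identities and Eq. (S11) give

$$
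m\nu=m\rho_t-p_0F(0)=\sum_n(m-n)\rho^{(n)}+\sum_{j\ge1}p_jF(s_j)+E .
$$

All terms on the right are positive, except $E$ and those with $n>m$. The latter have total trace norm at most $\sum_{n>m}n\delta^n/n!\le\delta\,4^{-m}$, because $\delta\le1/16$. Thus $\operatorname{tr}\nu_-\le9\delta\,4^{-m}/m\le4^{-m}$. ∎

### B. Proof of Theorem 6

We use two known results.

- *Recovery* [22]. For any state $\omega_{ABC}$, there is a channel $\mathcal E:B\to BC$ with $\|\omega-\mathcal E(\omega_{AB})\|_1\le2\sqrt{I(A:C|B)_\omega}$. The same holds with $A$ and $C$ exchanged.
- *Continuity* [23]. Let $\zeta=\frac12\|\omega-\omega'\|_1$. The conditional entropies $S(A|BC)$ of the two states differ by at most $2\zeta\ln\dim A+(1+\zeta)h_2\big(\frac\zeta{1+\zeta}\big)$, where $h_2$ is the binary entropy. Here $\dim A\le q^{(2k+1)^d}$, so this is at most $c\,\zeta^{4/5}$.

*Recovering $\nu$ locally.* Take $\Gamma$ and $\nu$ from Lemma S3, and write $I=I_l(t,r)$. Since $\Gamma\ge16$, we have $\operatorname{tr}\nu\in[15/16,1]$. The state $\omega=\nu_+/\operatorname{tr}\nu_+$ satisfies

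$$
\|(\operatorname{tr}\nu)\,\omega-\nu\|_1\le2\cdot4^{-m}. \tag{S12}
$$

Let $\mathcal E:B\to BC$ be the recovery channel for $\rho_t$. The linear map $1-\Gamma^{-1}\mathcal J_l$ acts on $A$, commutes with $\mathcal E\circ\operatorname{tr}_C$, and has diamond norm at most $2$. Hence $\|\nu-\mathcal E(\nu_{AB})\|_1\le4\sqrt I$. With $\omega'=\mathcal E(\omega_{AB})$, Eq. (S12) gives

$$
\zeta:=\tfrac12\|\omega-\omega'\|_1\le c\big(\sqrt I+4^{-m}\big).
$$

Data processing gives $S(A|B)_\omega\le S(A|BC)_{\omega'}$. Therefore

$$
I(A:C|B)_\omega\le S(A|BC)_{\omega'}-S(A|BC)_\omega\le c\,\zeta^{4/5}.
$$

A second use of the recovery theorem gives a channel $\mathcal R:B\to AB$ with $\|\mathcal R(\operatorname{tr}_A\omega)-\omega\|_1\le c\,\zeta^{2/5}$. Our choice of $r$ ensures $I^{1/5}\le e^{-m/2}$, and also $4^{-2m/5}\le e^{-m/2}$. Using Eq. (S12) again,

$$
\|\mathcal R(\operatorname{tr}_A\nu)-\nu\|_1\le c\,e^{-m/2}. \tag{S13}
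$$

*The reverse generator.* Let $M=(1-G_l/\Gamma)^{1/2}$, and define

$$
\tilde{\mathcal L}_{l,t}(\chi)=\mathrm i[H_l,\chi]+\Gamma\Big[\mathcal R\big(\operatorname{tr}_A(M\chi M)\big)-\tfrac12\{M^2,\chi\}\Big]. \tag{S14}
$$

The first map in the bracket is completely positive, and its adjoint sends the identity to $M^2$. So Eq. (S14) is a Lindbladian on $A\cup B$, of diamond norm at most $2+2\Gamma$.

Operators on $A$ can be cycled under $\operatorname{tr}_A$, so $\operatorname{tr}_A(M\rho_tM)=\operatorname{tr}_A\nu$. When we add $\mathcal L_l\rho_t$, the Hamiltonian terms and the anticommutators with $G_l$ cancel. What remains is

$$
(\tilde{\mathcal L}_{l,t}+\mathcal L_l)\rho_t=\Gamma\big[\mathcal R(\operatorname{tr}_A\nu)-\nu\big].
$$

By Eq. (S13), this residual has trace norm at most $cm^3e^{-m/2}/\tau_t$.

*Following the path.* Divide $[t_0,T]$ into intervals of length at most $e^{-m/2}/K$. On each interval, use the generators built at its right endpoint. Since $\|\partial_t\rho_t\|_1\le4K$ and $\tau_t$ is nondecreasing, the bounds on the norm and the residual hold throughout the interval, with a larger $c$. Variation of constants as in Eq. (S7), together with contraction of the trace norm under channels, gives Eq. (15).

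*The classical case.* Here $\nu$ and $M$ are diagonal and $H_l=0$. Follow $\mathcal R$ by complete dephasing on $A\cup B$. Dephasing fixes $\nu$, so Eq. (S13) still holds. Eq. (S14) then preserves diagonal states and acts on them as a classical master equation. ∎
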